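\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\allowdisplaybreaks

\title{Singleton Bounds for Entanglement-assisted Classical Coding under Repeated Node Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entanglement shared with the receiver lets quantum storage nodes hold more classical data than the classical Singleton bound permits, but a node that fails takes its entanglement with it. We ask how much of the gain of entanglement-assisted classical coding (EACC) remains when failed nodes must be rebuilt repeatedly without the receiver's help. We answer this for worst-case failures, in the limit of many repairs, with the node dimension left free. When the surviving nodes act jointly, we find the tight Singleton bound. When they act separately and only send quantum systems to the replacement nodes, as in a regenerating code, the entire gain is lost. This holds for unlimited repair bandwidth, and even though such repairs can preserve entanglement forever. Giving the separate survivors fresh GHZ states at each repair makes the joint bound achievable again.
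\end{abstract}

\section{Introduction}
An $[n,k,d;c]_q$ entanglement-assisted classical communication (EACC) code \cite{PG} stores one of $q^k$ messages in $n$ qudits of dimension $q$. A receiver who shared $c$ maximally entangled qudit pairs with the encoder can read the message from any $t=n-d+1$ of them. Without entanglement $k\le t$, while in general \cite{PG,MW}
\begin{align}\label{eq:old}
k\le (1+c/n)\,t .
\end{align}
Space-sharing attains \eqref{eq:old} for suitable $q$ \cite{SJ,YPGJS}. Motivated by distributed storage, reference \cite{YPGJS} also shows that the tight bound drops to $\max(n+c-2d+2,\,t)$ if the nodes are encoded separately.

A storage system must also replace the nodes that it loses. In the space-sharing code, $c/n$ qudits of each node are maximally entangled with the receiver, and the other nodes cannot recreate this entanglement once the node is gone. Can the gain over $k=t$ be kept through arbitrarily many repairs in which the receiver takes no part?

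To our knowledge this question has not been considered. In classical regenerating codes \cite{Dimakis}, the surviving \emph{helpers} separately send data to a \emph{newcomer}, and repair costs no storage if the bandwidth is large enough. Reference \cite{Hu} lets the helpers share entanglement, which saves bandwidth, but its nodes store classical data. Reference \cite{Senthoor} finds the quantum communication needed to restore a share of a quantum MDS code from a minimal set of helpers on a star network, with two-way interaction allowed. In the entanglement-assisted locally recoverable codes of \cite{Galindo}, the receiver's qudits are available for the recovery.

In this letter we first show that, if up to $f\le d-1$ nodes fail at a time and the helpers act jointly, the tight bound in the limit of many repairs is $k\le\kappa$, where
\begin{align}\label{eq:kappa}
\kappa=\begin{cases}
t, & t\le 2f;\\
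t+(t-2f)\min\bigl\{1,\frac{c}{n-2f}\bigr\}, & t>2f.
\end{cases}
\end{align}
Separate helpers attain it too, if they receive fresh entanglement for each repair. We then prove that for separate helpers without this resource the tight bound in the same limit is $k\le t$, whatever the bandwidth.

\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $Q_S=(Q_i)_{i\in S}$. Quantum systems are finite-dimensional, $|X|$ is the dimension of $X$, and logarithms are to base $q$. The von Neumann entropy and mutual information are $H$ and $I$. For disjoint systems we use strong subadditivity and weak monotonicity \cite{LR},
\begin{align}
H(X|Y)&\ge H(X|YZ),\label{eq:ssa}\\
H(X|Y)&\ge -H(X|Z).\label{eq:wm}
\end{align}
We also use the standard facts that $|H(X|Y)|\le\log|X|$, that $0\le I(X;Y|Z)\le 2\log\min(|X|,|Y|)$, and that channels acting locally on $X$ and on $Y$ do not increase $I(X;Y|Z)$. If $XYZE$ is pure, then $I(X;Y|Z)=I(X;Y|E)$.

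\subsection{EACC with Repair}
Call integers $n,d,c,f$ \emph{admissible} if $2\le d\le n$, $0\le c\le n$ and $1\le f\le d-1$. Put $t=n-d+1$, so that $t+f\le n$. Larger $f$ need not be treated, since the receiver can simulate a repair, and the code would then have distance at least $f+1$. An $[n,k,d;c]_q$ scheme with repair has the following parts.

\noindent{\bf Encoding:} Alice and Bob hold the halves $A$ and $B$ of $c$ maximally entangled qudit pairs. For each of the $q^k$ messages $m$, a channel ${\rm ENC}_m$ maps $A$ to qudits $Q_1,\dots,Q_n$. Node $i$ stores $Q_i$ and nothing else.

\noindent{\bf Repair:} A \emph{history} $h$ is a finite sequence of nonempty subsets of $[n]$, each of size at most $f$, and $|h|$ is its length. If the set $F$ fails after history $h$, then $Q_F$ is erased and a channel ${\rm REP}_{h,F}$ maps $Q_{[n]\setminus F}$ to new contents $Q_{[n]}$. We distinguish three classes of repair.
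\begin{itemize}
\item \emph{Joint:} ${\rm REP}_{h,F}$ is arbitrary.
\item \emph{Separate:} each helper $u\notin F$ applies a channel from $Q_u$ to $Q_uT_u$ and sends $T_u$, whose dimension is unrestricted. The newcomers together produce $Q_F$ from $(T_u)_{u\notin F}$.
\item \emph{Separate with entangled helpers:} as before, but each helper's channel also acts on its part of an auxiliary state. That state is supplied anew for each repair and is independent of all other systems.
\end{itemize}

\noindent{\bf Decoding:} The scheme \emph{withstands $L$ repairs} if, for every history $h$ with $|h|\le L$ and every $K\subseteq[n]$ with $|K|=t$, some measurement of $Q_KB$ after $h$ returns the message with certainty. The measurement may depend on $h$ and $K$.

A repair need not reproduce the previous state. If it always restores the state of $Q_{[n]}B$, we call it \emph{exact}. Define
\begin{align}
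k^*_{\rm joint}=\lim_{L\to\infty}\sup\{k:\ &\text{for some $q$, a scheme}\notag\\
&\text{withstands $L$ joint repairs}\},
\end{align}
and define $k^*_{\rm sep}$ and $k^*_{\rm ent}$ likewise for the other two classes. A Reed--Solomon code of dimension $t$, stored in the computational basis, is repaired exactly by helpers that send copies of their symbols. Hence
\begin{align}\label{eq:order}
t\le k^*_{\rm sep}\le k^*_{\rm ent}\le k^*_{\rm joint}.
\end{align}

Both converses start as in \cite{YPGJS}. Let the message $M$ be uniform. We write $\sH$ and $\sI$ for quantities conditioned on $M$, that is, computed for each message and then averaged. They obey all the relations listed above. If a scheme withstands $L$ repairs, then after any history of length at most $L$, and for $|K|=t$,
\begin{align}\label{eq:basic}
k\le I(M;Q_KB)=I(M;Q_K|B)\le t-\sH(Q_K|B).
\end{align}
The three steps use the Holevo bound, the independence of $B$ and $M$, and $H(Q_K|B)\le t$.

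\begin{remark}
In the definition of $k^*$, the dimension $q$ may grow with $L$. The converses therefore need error terms that do not depend on $q$. Since their proofs are conditioned on $M$ throughout, they remain valid if the repair channels are allowed to depend on the message.
\end{remark}

\section{The Singleton Bound under Repair}
\begin{theorem}\label{thm:joint}
For admissible $n,d,c,f$, we have $k^*_{\rm joint}=k^*_{\rm ent}=\kappa$, with $\kappa$ as in \eqref{eq:kappa}. More precisely, every scheme that withstands $L\ge1$ joint repairs satisfies
\begin{align}
k\le\kappa+2c/L,
\end{align}
and for some $q$ there is a scheme with $k=\kappa$ that is repaired exactly by separate entangled helpers.
\end{theorem}

In particular, if $c\ge1$ and every correctable erasure pattern must be repairable ($f=d-1$), then a gain survives if and only if $d-1<n/3$. In that case $\kappa$ is the rate obtained by superdense coding \cite{BW} through an unassisted hybrid classical--quantum code on the boundary of the Singleton region of \cite{MW}.

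\subsection{Example}
Let $n=4$, $d=2$, $c=1$ and $f=1$. Without repair the optimum is $15/4$, and without entanglement it is $3$. Theorem~\ref{thm:joint} gives $7/2$, which we attain with $q=4$.

Regard each node as two qubits, and $AB$ as two Bell pairs. The first qubits of the four nodes store three bits and their parity. Alice writes four more bits into $A$ by superdense coding. She then encodes $A$ into the second qubits with the $[[4,2,2]]$ quantum code. Both layers correct one erasure without using $B$, so any three nodes can jointly restore the entire state. Bob can do the same from any three nodes, and he then reads all seven bits. Thus $k=\log_4 2^7=7/2$.

\subsection{Proof of Theorem \ref{thm:joint}: Achievability}
By \eqref{eq:order} and the code preceding it, we may assume $t>2f$. Put $r=n-2f>0$ and take a prime $p\ge n$. We first build an exactly repairable $[n,2(t-f),d;r]_p$ code from a polynomial quantum code \cite{CGL}.

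Let ${\rm RS}_s\subseteq\mathbb F_p^n$ be the Reed--Solomon code of dimension $s$ on $n$ fixed points, and set
\[
\mathcal X_s={\rm RS}_s,\qquad \mathcal Z_s={\rm RS}_{n-s}^{\perp}.
\]
Both are MDS codes of dimension $s$ that increase with $s$, and $\mathcal X_s\perp\mathcal Z_{s'}$ when $s+s'\le n$. With $\sX,\sZ$ the Pauli operators in dimension $p$, the set
\[
\mathcal S=\{\sX^a\sZ^b:(a,b)\in\mathcal X_f\times\mathcal Z_f\}
\]
is an abelian group. Its average $\Pi=p^{-2f}\sum_{S\in\mathcal S}S$ is a projector of rank $p^r$.

\noindent{\bf Encoding:} Alice maps her halves of $r$ pairs isometrically onto the range of $\Pi$. The resulting state $\ket\psi$ has marginal $\Pi/p^r$ on the nodes, so
\begin{align}\label{eq:support}
\bra\psi\sX^a\sZ^b\ket\psi=0\quad\text{unless }(a,b)\in\mathcal X_f\times\mathcal Z_f .
\end{align}
The messages are representatives $(x,z)$ of the $p^{2(t-f)}$ cosets of $\mathcal X_f\times\mathcal Z_f$ in $\mathcal X_t\times\mathcal Z_t$. The codewords are $\ket{\psi_{x,z}}=\sX^x\sZ^z\ket\psi$. Since $t+f\le n$, the operator $\sX^x\sZ^z$ commutes with $\mathcal S$, so $\mathcal S$ fixes every codeword.

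\noindent{\bf Decoding:} Let $a,b$ be supported on a set of $d-1$ erased nodes, and suppose that $\bra{\psi_{x',z'}}\sX^a\sZ^b\ket{\psi_{x,z}}\ne0$. By \eqref{eq:support}, $a+x-x'\in\mathcal X_f$ and $b+z-z'\in\mathcal Z_f$. Then $a\in\mathcal X_t$ and $b\in\mathcal Z_t$. These codes have distance $d$, so $a=b=0$ and the two messages coincide. The Pauli operators span all operators on the erased nodes. Distinct messages therefore give states with orthogonal supports on the remaining nodes and $B$, and Bob distinguishes them perfectly.

\noindent{\bf Repair:} We use a variant of Shor's syndrome extraction with cat states \cite{Shor}. When $F$ fails, the helpers are given the GHZ state $p^{-f}\sum_{S\in\mathcal S}\ket S^{\otimes(n-|F|)}$. Each $S$ is a tensor product $\bigotimes_uS_u$. Helper $u$ applies $S_u$ to its qudit, controlled on its GHZ register, and sends that register. The newcomers merge the identical copies of $\ket S$ into one register. If we keep the lost systems in the description, the state is now
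\begin{align}
&p^{-f}\sum_{S\in\mathcal S}\ket S\otimes S_{[n]\setminus F}\ket{\psi_{x,z}}\notag\\
&\qquad=p^{-f}\sum_{S\in\mathcal S}\ket S\otimes S_F^\dagger\ket{\psi_{x,z}},
\end{align}
because $S$ fixes the codeword. The right side is the result of applying the isometry
\[
\ket\phi\mapsto p^{-f}\sum_{S\in\mathcal S}\ket S\otimes S_F^\dagger\ket\phi
\]
to the lost systems alone. Since $|F|\le f$, the MDS property makes $S_F$ uniform over all Pauli operators on $F$. The isometry is thus a Stinespring dilation of the completely depolarizing channel, with the newcomers' register as its environment. Another dilation of that channel moves the input into the environment and leaves half of a maximally entangled state in its place. Any two dilations are related by a partial isometry on the environment. Hence the newcomers can extract the original $Q_F$, with all its correlations, and the repair is exact.

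\noindent{\bf Space-sharing:} As in \cite{SJ,YPGJS}, let $q=p^r$ and divide the nodes into $r$ layers of dimension $p$. One pair of dimension $q$ consists of $r$ pairs of dimension $p$. We can therefore use the code above in $c'=\min(c,r)$ layers, and the classical code ${\rm RS}_t$ in the others. This gives
\[
k=\frac{2(t-f)c'+t(r-c')}{r}=t+(t-2f)\frac{c'}{r}=\kappa .
\]

\subsection{Proof of Theorem \ref{thm:joint}: Converse}
Put $\epsilon=2c/L$. Initially $\sI(Q_{[n]};B)\le2c$. By data processing, the failure and repair of $F$ lowers this quantity by at least $\sI(Q_F;B|Q_{[n]\setminus F})$. It cannot fall by more than $\epsilon$ in each of $L$ successive repairs. So there is a history of length less than $L$ after which
\begin{align}\label{eq:stable}
\sI(Q_F;B|Q_{[n]\setminus F})\le\epsilon\quad\text{for all }|F|\le f .
\end{align}
Fix this history, and for each message let $E$ purify $Q_{[n]}B$. For disjoint sets $F,G$ of size at most $f$,
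\begin{align}
\sH(Q_FQ_G|B)&=\sH(Q_F|B)+\sH(Q_G|Q_FB)\notag\\
&\ge\sH(Q_F|BE)-\sH(Q_G|E)\label{eq:c1}\\
&\ge\sH(Q_F|E)-\sH(Q_G|E)-\epsilon.\label{eq:c2}
\end{align}
Step \eqref{eq:c1} applies \eqref{eq:ssa} and \eqref{eq:wm}. Step \eqref{eq:c2} applies \eqref{eq:stable}, whose left side equals $\sI(Q_F;B|E)$ by purity. We now exchange $F$ and $G$ and average, as in the entropic proof of the quantum Singleton bound \cite{GHW}. This yields
\begin{align}\label{eq:twoblocks}
-\sH(Q_J|B)\le\epsilon\quad\text{whenever }|J|\le2f .
\end{align}
If $t\le2f$, then \eqref{eq:basic} gives $k\le t+\epsilon$.

If $t>2f$, let $\gamma_s$ be the average of $-\sH(Q_J|B)$ over $|J|=s$. Then $\gamma_{2f}\le\epsilon$ by \eqref{eq:twoblocks}, and $\gamma_n\le\sH(B)=c$. The increment $\gamma_{s+1}-\gamma_s$ is the average of $-\sH(Q_i|Q_JB)$ over $|J|=s$ and $i\notin J$. It is at most $1$, and by \eqref{eq:ssa} it is nondecreasing in $s$. These two properties give, respectively,
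\[
\gamma_t\le\epsilon+(t-2f),\qquad \gamma_t\le\epsilon+\frac{t-2f}{n-2f}\,c .
\]
Averaging \eqref{eq:basic} over $K$, we obtain $k\le t+\gamma_t\le\kappa+\epsilon$. \hfill\qed

\section{Repair with Separate Helpers}
The repair above consumes entanglement that is supplied to the helpers from outside. The next theorem shows that separate helpers cannot keep any gain without such a supply.

\begin{theorem}\label{thm:sep}
Let $n,d,c,f$ be admissible and let $N\ge2$ be an integer. Every scheme that withstands $N^{2t}$ separate repairs satisfies
\begin{align}\label{eq:sep}
k\le t+\frac{t(c+t)}{N}.
\end{align}
Consequently, $k^*_{\rm sep}=t=n-d+1$.
\end{theorem}

One might expect the reason to be that one-way repairs gradually destroy all entanglement with Bob. We first show that they need not.

\subsection{Example}
The following construction uses gate teleportation \cite{GC} with deferred Pauli corrections \cite{Knill}.

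\begin{proposition}\label{prop:qutrit}
For $n=4$, $f=1$ and $q=3^{24}$, a qutrit can be stored with separate repair so that, after every history, any three nodes recover it exactly.
\end{proposition}

\begin{proof}
The $[[3,1,2]]_3$ code \cite{CGL} is encoded, and decoded from any two shares, by Clifford operations. We maintain the following configuration, in which one node $a$ is a spare. The other three nodes hold the three shares, up to a Pauli operator with label $\sum_{u\ne a}e_u\in\mathbb F_3^6$, and node $u$ stores the classical vector $e_u$. The spare stores copies of all three vectors and shares two qutrit Bell pairs with each other node. No node needs more than $24$ qutrits. Any three nodes hold at least two shares and know the label, so they recover the qutrit.

If the spare fails, each helper discards its old Bell halves. It sends a copy of its vector and halves of two new pairs.

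Suppose instead that $i\ne a$ fails, and let $u,v$ be the other shareholders. Each teleports its share to $a$ through its first pair, but keeps the measurement outcome to itself. Node $a$ decodes, encodes again, and retains one share. It teleports the other two to $u$ and $v$ through the second pairs, also keeping its outcomes. The operations of the three nodes act on disjoint systems and need no communication.

Now $a,u,v$ hold three shares, up to a Pauli operator whose label is linear in the old label and the outcomes. Since $a$ knows the old label, the new one is a sum of three vectors known to $a$, $u$ and $v$, respectively. They store these vectors and make $i$ the spare as in the first case.
\end{proof}

Thus entanglement with Bob can survive indefinitely. In this example, however, the unsent outcomes add entropy to the nodes, whereas a gain in \eqref{eq:basic} requires negative conditional entropy. The proof of Theorem~\ref{thm:sep} shows that no scheme avoids such a cost.

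\subsection{Proof of Theorem \ref{thm:sep}}
We use only failures of single nodes in $[t]$. We may assume that every helper applies an isometry, since it can send its Stinespring environment to the newcomer to be discarded.

For $j\in[t+1]$, write $h\preceq_jh'$ if $h'$ extends $h$ by zero or more failures of nodes in $[j-1]$. Thus $\preceq_1$ is equality, and $\preceq_j$ implies $\preceq_{j+1}$. Let $Q_j(h)$ be the content of node $j$ after $h$, and put
\[
V_j(h)=Q_j(h)\cdots Q_t(h).
\]
For the analysis, erased systems are set aside and never touched again. Let $R_j(h)$ consist of all systems erased from nodes $j,\dots,t$ during $h$. It contains $R_{j+1}(h)$, and it does not change along $\preceq_j$. The systems $V_{t+1}$ and $R_{t+1}$ are trivial.

If $h\preceq_jh'$, nodes $j,\dots,t$ receive nothing between $h$ and $h'$. Each of them undergoes an isometry of its own, determined by the two histories. The product of these isometries maps
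\[
V_j(h)\ \longrightarrow\ V_j(h')\,T_j(h,h'),
\]
where $T_j(h,h')$ is everything these nodes send in between. We call this \emph{advancing} the nodes. Entropies that involve $T_j(h,h')$ refer to the state after $h$ with these nodes advanced and nothing else done. In that state, $V_j(h')BR_j(h)$ has the same marginal as it actually has after $h'$.

For $h\preceq_jh'$, define
\begin{align}
D_j(h,h')={}&\sH\bigl(T_j(h,h')\big|R_j(h)\bigr)\notag\\
&-\sH\bigl(V_j(h)\big|B\bigr)-\sH\bigl(V_j(h')\big|B\bigr).
\end{align}
This compares the entropy that the nodes emit with the entropy that they hold. At the two ends of the range of $j$,
\begin{align}\label{eq:ends}
D_{t+1}(h,h')=0,\qquad D_1(h,h)=-2\,\sH\bigl(Q_{[t]}(h)\big|B\bigr).
\end{align}
To pass from one end to the other we need two error terms. For $j\in[t]$ and $h'\preceq_{j+1}h''$, let
\begin{align}
\mu_j(h)&=\sI\bigl(Q_j(h);V_{j+1}(h)B\big|R_j(h)\bigr),\\
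\alpha_j(h',h'')&=\sI\bigl(Q_j(h');V_{j+1}(h'')B\big|R_j(h')\bigr).
\end{align}
The latter refers to the state after $h'$ with nodes $j+1,\dots,t$ advanced to $h''$. We have $0\le\mu_j\le2$. Because the helpers act separately, data processing shows that $\mu_j$ is nonincreasing along $\preceq_j$.

\begin{lemma}\label{lem:step}
If $j\in[t]$ and $h\preceq_jh'\preceq_{j+1}h''$, then
\begin{align}
D_j(h,h')\le{}&D_{j+1}(h,h'')+\alpha_j(h',h'')\notag\\
&+\mu_j(h)-\mu_j(h').
\end{align}
\end{lemma}

\begin{proof}
Put $Y=Q_j(h)$, $U=V_{j+1}(h)$ and $R=R_j(h)=R_j(h')$. Advancing to $h'$ maps $Y\to Y'W$ and $U\to U'T$, where $W$ and $T$ are the systems sent. Advancing $U'$ further to $h''$ maps $U'\to U''T'$. Entropies are invariant under isometries. We may therefore work in a single state of $Y'WTT'U''BR$, with
\[
Y=Y'W,\qquad U=TT'U'',\qquad U'=T'U''.
\]
Abbreviate $\alpha=\alpha_j(h',h'')=\sI(Y';U''B|R)$. We have
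\begin{align*}
D_j(h,h')&=\sH(WT|R)-\sH(YU|B)-\sH(Y'U'|B),\\
D_{j+1}(h,h'')&\ge\sH(TT'|R)-\sH(U|B)-\sH(U''|B),
\end{align*}
where the second line holds because $R$ contains $R_{j+1}(h)$. Hence the difference $\Delta=D_j(h,h')-D_{j+1}(h,h'')$ satisfies
\begin{align}
\Delta\le{}&\sH(W|TR)-\sH(T'|TR)\notag\\
&-\sH(Y|UB)-\sH(Y'T'|U''B).\label{eq:delta}
\end{align}
We bound the last two entropies from below. First,
\begin{align}
&\sH(Y'T'|U''B)\notag\\
&\quad=\sH(Y'|U''B)+\sH(T'|Y'U''B)\notag\\
&\quad\ge\sH(Y'|U''BR)-\sH(T'|TR)\label{eq:s1}\\
&\quad=\sH(Y'|R)-\alpha-\sH(T'|TR).\label{eq:s2}
\end{align}
Step \eqref{eq:s1} applies \eqref{eq:ssa} to the first term and \eqref{eq:wm} to the second. Step \eqref{eq:s2} is the definition of $\alpha$. Second,
\begin{align}
&\sH(Y|UB)\notag\\
&\quad=\sH(Y'|UB)+\sH(W|Y'UB)\notag\\
&\quad\ge-\sH(Y'|WR)+\sH(W|Y'UBR)\label{eq:s3}\\
&\quad=\sH(W|R)-\sH(Y'|R)-\sI(W;UB|Y'R).\label{eq:s4}
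\end{align}
Step \eqref{eq:s3} applies \eqref{eq:wm} to the first term and \eqref{eq:ssa} to the second. Step \eqref{eq:s4} uses the identity $\sH(W|Y'R)-\sH(Y'|WR)=\sH(W|R)-\sH(Y'|R)$.

Insert \eqref{eq:s2} and \eqref{eq:s4} into \eqref{eq:delta}. The terms $\sH(T'|TR)$ and $\sH(Y'|R)$ cancel, and $\sH(W|TR)\le\sH(W|R)$. This leaves
\begin{align}
\Delta-\alpha&\le\sI(W;UB|Y'R)\notag\\
&=\sI(Y;UB|R)-\sI(Y';UB|R)\label{eq:s5}\\
&\le\sI(Y;UB|R)-\sI(Y';U'B|R)\label{eq:s6}\\
&=\mu_j(h)-\mu_j(h').\notag
\end{align}
Step \eqref{eq:s5} is the chain rule, and step \eqref{eq:s6} discards $T$.
\end{proof}

Next we choose failures that make all the error terms small at once. Node $j$ is left alive until $\mu_j$ has settled and is then erased, and this is repeated many times. The repetition makes $\alpha_j$ small, by the chain rule argument behind the monogamy of squashed entanglement \cite{CW,KW}. Define $L_0=0$ and $L_j=N(NL_{j-1}+1)$, so that
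\[
L_t=N+N^3+\dots+N^{2t-1}\le N^{2t}.
\]

\begin{lemma}\label{lem:history}
For $0\le j\le t$ and every history $g$, there are histories
\[
g\preceq_{j+1}h_1\preceq_2h_2\preceq_3\cdots\preceq_{j+1}h_{j+1}
\]
with $|h_{j+1}|\le|g|+L_j$ such that, for all $i\in[j]$,
\begin{align}
\mu_i(h_1)-\mu_i(h_i)&\le2/N,\label{eq:mu}\\
\alpha_i(h_i,h_{i+1})&\le2(c+t-1)/N.\label{eq:alpha}
\end{align}
\end{lemma}

\begin{proof}
For $j=0$ take $h_1=g$. Let $j\ge1$ and assume the statement for $j-1$. A \emph{run} applies that statement to the current history and moves on to the last history that it provides. A run has at most $L_{j-1}$ failures, all in $[j-1]$, so $\mu_j$ does not increase during it.

A \emph{stage} performs runs until it completes one in which $\mu_j$ falls by at most $2/N$. It then ends with a failure of node $j$. Since $0\le\mu_j\le2$, a stage has at most $N$ runs. Starting from $g$, perform $N$ stages and call the resulting history $h_{j+1}$. Its length is at most $|g|+L_j$.

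Let $Y_1,\dots,Y_N$ be the systems erased from node $j$ in these stages. In the state after $h_{j+1}$, the chain rule gives
\begin{align*}
&\sum_{a=1}^N\sI\bigl(Y_a;V_{j+1}(h_{j+1})B\big|R_j(g)Y_1\cdots Y_{a-1}\bigr)\\
&\quad=\sI\bigl(Y_1\cdots Y_N;V_{j+1}(h_{j+1})B\big|R_j(g)\bigr)\\
&\quad\le2(c+t-j).
\end{align*}
Choose $a$ for which the summand is smallest, and let $h_1,\dots,h_j$ be the histories provided by the last run of stage $a$.

For $i<j$, \eqref{eq:mu} and \eqref{eq:alpha} hold by induction. For $i=j$, \eqref{eq:mu} holds because $h_1$ and $h_j$ lie in a run during which $\mu_j$ falls by at most $2/N$. Finally, $Q_j(h_j)=Y_a$ and $R_j(h_j)=R_j(g)Y_1\cdots Y_{a-1}$, and these systems are never touched after $h_j$. The chosen summand is therefore $\alpha_j(h_j,h_{j+1})$, which proves \eqref{eq:alpha}.
\end{proof}

Apply Lemma~\ref{lem:history} with $j=t$ and $g$ empty. For each $i\in[t]$ we have $h_1\preceq_ih_i\preceq_{i+1}h_{i+1}$, so Lemma~\ref{lem:step} gives
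\[
D_i(h_1,h_i)\le D_{i+1}(h_1,h_{i+1})+2(c+t)/N.
\]
Summing over $i$ and using \eqref{eq:ends}, we find
\[
-\sH\bigl(Q_{[t]}(h_1)\big|B\bigr)\le t(c+t)/N.
\]
Since $|h_1|\le N^{2t}$, we may apply \eqref{eq:basic} after $h_1$ with $K=[t]$, and this is \eqref{eq:sep}. Letting $N\to\infty$ and using \eqref{eq:order} gives $k^*_{\rm sep}=t$. \hfill\qed

\section{Discussion}
We determined how much of the EACC gain outlasts a long worst-case sequence of repairs. For $n=4$, $d=2$ and $c=f=1$, the optimum is $15/4$ without repair, $7/2$ with joint or entangled helpers, and the unassisted value $3$ with separate helpers. Entanglement among the helpers, which saves only bandwidth when the nodes are classical \cite{Hu}, here changes how much can be stored. Classical feedback from the newcomers would serve equally well. The helpers could then send their qudits along with halves of Bell pairs, and the newcomers could perform a joint repair and teleport the qudits back.

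We have not optimized the error terms for finite $L$, the dimension $q$, or the bandwidth of the exact repair. The failure sequence used for Theorem~\ref{thm:sep} depends on the scheme, and our bound on its length is exponential in $t$. Whether separate helpers can keep a gain on average under random failures remains open.

\end{document}
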